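# The Order of the Largest Gap at Which Rankings Realize Every Winner Pattern in Multi-dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-dueling bandit with $m$ arms, every set of $k$ arms has its own winner distribution. The guarantee of the Dvoretzky–Kiefer–Wolfowitz tournament (DKWT) depends on the smallest gap between the two largest winning probabilities in a set. We ask how large this gap can be if the feedback comes from a distribution over rankings and the most likely winner of each set is prescribed arbitrarily.

Let $D=\binom{m-1}{k-1}$. Every prescription can be realized with gap $9^{-k}/(6k^2\sqrt D)$, and some admit no gap above $28k^{3/2}/\sqrt D$. For fixed $k$, the optimal order is therefore $m^{-(k-1)/2}$. This extends a theorem of Alon from $k=2$ to all $k$ and quantifies Saari's theorem on plurality paradoxes. For $m\ge 2k^2$, a factor exponentially small in $k$ is unavoidable.

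As an application, fix $k$. For almost every prescription with a generalized Condorcet winner, DKWT with randomly ordered arms needs $\Omega(m^k\ln m)$ expected queries on every realization by rankings. On a suitable realization, it stops within this order of queries with the prescribed confidence.

## 1 Introduction

In the multi-dueling bandit problem, a learner repeatedly chooses $k$ out of $m$ arms and observes a random winner among them. A *generalized Condorcet winner* (GCW) is an arm that is the most likely winner of every set containing it. Haddenhorst, Bengs and Hüllermeier [11] study how to identify this arm without assuming any transitivity. Their algorithm DKWT determines the most likely winner of one set after another. Up to logarithmic factors it uses at most $m/(kh(\mathbf P)^2)$ queries, where $h(\mathbf P)$ is the smallest gap over all query sets.

A standard source of such feedback is a population of users, each of whom has a ranking and picks the best arm offered. Within this class, Corollary B.4 of [11] provides Plackett–Luce models with any gap $h<1$. In those examples, the most likely winners follow a single linear order. It is then natural to ask how far the corollary extends to the intransitive situations for which DKWT was designed:

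> What is the largest $h$ such that every assignment of winners to the $k$-sets is produced, with gap at least $h$, by a distribution over rankings?

We call this number $h^*(m,k)$ and determine its order for every fixed $k$. Our contributions are as follows.

- We show that almost all assignments force the gaps to be $O_k(m^{-(k-1)/2})$, even on average over the query sets (Section 4).
- We prove a matching realization theorem. A model is induced by rankings as soon as its squared distance from uniform, summed over the sets containing any one arm, is below a constant depending only on $k$ (Section 5).
- We deduce that, for fixed $k$ and almost all assignments with a GCW, the guarantee for DKWT cannot be improved even on the most favorable ranking-induced model, if the arms arrive in random order (Section 6). This lower bound concerns DKWT and not arbitrary algorithms.

**Table 1: Bounds on $h^*(m,k)$, with $D=\binom{m-1}{k-1}$.**

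| Range | Lower bound | Upper bound | Source |
|---|---|---|---|
| $k=2$ | $\Omega(m^{-1/2})$ | $O(m^{-1/2})$ | Alon [2] |
| $2\le k\le m$ | positive | – | Saari [16] |
| $2\le k\le m$ | $9^{-k}/(6k^2\sqrt D)$ | $28k^{3/2}/\sqrt D$ | Cor. 5.2, Thm. 4.1 |
| $m\ge2k^2$ | $9^{-k}/(6k^2\sqrt D)$ | $240k^{3/2}2^{-k/2}/\sqrt D$ | Cor. 5.2, Thm. 4.2 |

All proofs are given in the appendix.

## 2 Related Work

The GCW assumption was used for regret minimization in [1] and for identification in [11]. Distributions over rankings are also called random utility models. Chierichetti et al. [6] give an algorithm that fits such a model to given winner distributions on $k$-sets. We ask which distributions can be fitted exactly.

McGarvey [15] showed that every tournament is the majority relation of some population. Alon [2] proved that the optimal margin has order $m^{-1/2}$. Saari [16] showed that plurality outcomes on all subsets can be prescribed simultaneously. We are not aware of a determination of the optimal margin for any $k\ge3$.

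By duality, our problem amounts to beating a random ranking in a weighted ordering problem. If each arm occurs in at most $d$ constraints, Berger and Shor [4] obtain an advantage of order $d^{-1/2}$ for $k=2$. For higher arities, positive advantages depending on $d$ were proved in [10, 13]. Moment methods as in [14] give a gain of the order of one standard deviation, which here corresponds to a gap of order $m^{-k/2}$. The main difficulty is the remaining factor $\sqrt m$.

Several of our tools come from earlier work. The duality step follows [2]. The view of ranking distributions as flows on the Boolean lattice is that of Fiorini [9]. Splitting the variables at random and following the sign of a polynomial in one part is a device from bounded-degree constraint satisfaction [3]. Lemma A.1 adapts de la Vega's dyadic argument for random tournaments [7], and Lemma B.1 is a version of Bonami's inequality [5]. The new ingredient is a bounded perturbation of the uniform flow that preserves all its one-time marginals. We obtain it by stopping a rectangular array of martingales along rows and columns simultaneously.

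## 3 The Realization Problem

Throughout, $2\le k\le m$, and $[m]_k$ is the family of $k$-subsets of $[m]$. We write
$$N=\binom mk,\qquad D=\binom{m-1}{k-1}=\frac{kN}{m}.$$

As in [11], a *probability model* is a family $\mathbf P=\{\mathbf P(\cdot|S)\}_{S\in[m]_k}$, where $\mathbf P(\cdot|S)$ is a distribution on $S$. The *gap* $h(\mathbf p)$ of a distribution is the difference between its two largest entries, and $h(\mathbf P)=\min_S h(\mathbf P(\cdot|S))$. We denote the uniform distribution on $S$ by $u_S$ and the point mass at $i$ by $e_i$.

For a ranking $\pi$ of $[m]$, let $\pi(S)$ be the highest arm of $S$. A model is *ranking-induced* if there is a distribution $\mu$ over rankings with
$$\mathbf P(i|S)=\mu\{\pi:\pi(S)=i\}\qquad\text{for all } S\in[m]_k,\ i\in S.$$

A *pattern* is a map $f$ on $[m]_k$ with $f(S)\in S$. It has GCW $a$ if $f(S)=a$ whenever $a\in S$. A *realization* of $f$ is a ranking-induced model in which $f(S)$ is the unique mode of $\mathbf P(\cdot|S)$ for every $S$. We study
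$$h^*(m,k)=\min_f\ \sup\{h(\mathbf P):\mathbf P\text{ is a realization of }f\}.$$

## 4 Limits on the Gap

We begin with typical patterns.

**Theorem 4.1.** Let $m\ge3$ and let $f$ be a uniformly random pattern. With probability at least $1-2(2/e)^m$, every realization $\mathbf P$ of $f$ satisfies
$$\frac1N\sum_{S\in[m]_k}h(\mathbf P(\cdot|S))\le\frac{28k^{3/2}}{\sqrt D}.$$
In particular, $h^*(m,k)\le28k^{3/2}/\sqrt D$.

The last inequality is trivial for $m=2$. Combining random choices with a parity rule improves the dependence on $k$.

**Theorem 4.2.** If $m\ge2k^2$, then $h^*(m,k)\le240\,k^{3/2}2^{-k/2}/\sqrt D$.

If different sets are to have different gaps, their squares must be small on average.

**Proposition 4.3.** Let $h_S\ge0$ for $S\in[m]_k$. Suppose that for every pattern $f$, some ranking-induced model satisfies $\mathbf P(f(S)|S)\ge\mathbf P(j|S)+h_S$ for all $S$ and all $j\in S\setminus\{f(S)\}$. Then
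$$\frac1m\sum_{a\in[m]}\sum_{S\ni a}h_S^2\le2k\ln m.$$

## 5 Realizing Arbitrary Patterns

Our main result is a sufficient condition whose constant does not depend on $m$. Put $\rho_k=9^{-k}/(6k^2)$.

**Theorem 5.1.** A probability model $\mathbf P$ is ranking-induced if
$$\sum_{S\ni a}\|\mathbf P(\cdot|S)-u_S\|_2^2\le\rho_k^2\qquad\text{for every arm }a. \tag{1}$$

**Corollary 5.2.** Let $f$ be a pattern, and let $h_S\ge 0$ satisfy $\sum_{S\ni a}h_S^2\le\rho_k^2$ for every arm $a$. Then the model $\mathbf P(\cdot|S)=(1-h_S)u_S+h_Se_{f(S)}$ is ranking-induced. In particular, $h^*(m,k)\ge\rho_k/\sqrt D$, and for fixed $k$,
$$h^*(m,k)=\Theta\big(m^{-(k-1)/2}\big).$$

Thus winners can also be prescribed with gap $\rho_k/\sqrt d$ on any family of $k$-sets in which each arm occurs at most $d$ times. By Theorem 4.2, any constant that can replace $\rho_k$ in (1) must decay exponentially in $k$.

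We briefly describe the construction. If the arms arrive at independent uniform times, their order of arrival is a uniform ranking. We let the arrival rate of each arm depend on which other arms are present. The changes are antisymmetric in pairs of arms, so the set of arms present at each time keeps its product distribution. The winning probabilities then depend linearly on the changes. Stopping times keep the rates nonnegative and, for fixed $k$, cost only a constant factor.

The same construction handles all set sizes up to $k$ at once, as in Saari's theorem.

**Theorem 5.3.** There is an absolute constant $\kappa>0$ with the following property. Suppose a distribution $\mathbf P(\cdot|S)$ is given on every $S\subseteq[m]$ with $2\le|S|\le k$, and
$$\big|\mathbf P(i|S)-1/|S|\big|\le(\kappa k/m)^{(k-1)/2}\qquad\text{for all such } S \text{ and all } i\in S.$$
Then a single distribution over rankings induces all of them.

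We also obtain the size of the required population up to logarithmic factors. For $k=2$, its exact order is known to be $m/\ln m$ [8].

**Corollary 5.4.** Fix $k$. Every pattern is realized by the uniform distribution on a list of $O(m^{k-1}\ln m)$ rankings. Some patterns require lists of length $\Omega(m^{k-1}/\ln m)$.

## 6 Consequences for GCW Identification

DKWT starts with $k$ arms and determines their most likely winner. This arm and the next $k-1$ unused arms form the next query set, and so on. The confidence parameter of each match is $\gamma'=\gamma/\lceil m/(k-1)\rceil$. We use two facts from [11, Proposition 4.4 and Theorem E.1].

- **(F1)** On any distribution with a unique mode, a match terminates almost surely and returns the mode with probability at least $1-\gamma'$.
- **(F2)** If $\mathbf P$ has a GCW and $h(\mathbf P)\ge h>0$, then with probability at least $1-\gamma$, DKWT returns the GCW within $\lceil m/(k-1)\rceil\,t_0(h,\gamma')$ queries. Here $t_0(h,\gamma')=O\big(h^{-2}(\ln\ln(1/h)+\ln(1/\gamma'))\big)$ as $h,\gamma'\to0$.

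**Theorem 6.1.** Fix $k\ge2$ and $\gamma\in(0,1)$, and let $m\to\infty$.

(i) Every pattern with GCW $1$ has a realization with two properties. Arm $1$ leads by at least $1/2$ in every set containing it. With probability at least $1-\gamma$, DKWT returns arm $1$ within $O_k(m^k\ln(m/\gamma))$ queries.

(ii) For a $1-o(1)$ fraction of the patterns with GCW $1$, DKWT with the arms in uniformly random order makes $\Omega_k(m^k\ln(m/\gamma))$ queries in expectation on every realization.

For these patterns, the expected number of queries of DKWT exceeds the number of query sets, however clearly the GCW wins. By comparison, Algorithm 5 of [11], when told the margin $1/2$, solves the instances in (i) with $O_k(m\ln(m/\gamma))$ queries [11, Theorem E.2].

## 7 Conclusion

For every fixed $k$, rankings can produce all winner patterns with gaps of order $m^{-(k-1)/2}$, and this order is optimal. The base of the exponential dependence on $k$ remains open. For $m\ge2k^2$, our bounds place $h^*(m,k)\sqrt D$ between $9^{-k}$ and $2^{-k/2}$, up to factors polynomial in $k$. Our bounds are also far apart when $k$ is close to $m$.

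## A Proofs for Section 4

If one entry of a distribution on $k$ points exceeds all others by at least $g\ge0$, then that entry is at least
$$\frac1k+\frac{k-1}{k}\,g\ \ge\ \frac1k+\frac g2. \tag{2}$$

**Lemma A.1.** Let $m\ge3$, and let $z_1,\dots,z_n$ be independent random functions from rankings to $[-1,1]$. Assume that:

- $\mathbb E z_r(\pi)=0$ for every $r$ and $\pi$;
- the average of each $z_r$ over all rankings is always zero;
- $z_r(\pi)$ depends only on how $\pi$ orders the pairs in a fixed set $E_r$;
- each pair of arms lies in at most $Q$ of the sets $E_r$.

Then, with probability at least $1-2(2/e)^m$,
$$\max_\pi\sum_r z_r(\pi)\le14m\sqrt{Q(m-1)}.$$

*Proof.* Bisect the $m$ positions of a ranking repeatedly into intervals. At level $\ell$ there are at most $2^\ell$ blocks, each of size at most $\lceil m/2^\ell\rceil$. A ranking assigns arms to these blocks, and there are at most $2^{\ell m}$ such assignments.

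Let $z_{r,\ell}(\pi)$ be the average of $z_r$ over the rankings with the same level-$\ell$ assignment as $\pi$. Then $z_{r,0}=0$, and $z_{r,\ell}=z_r$ for $\ell\ge\log_2m$.

Fix $\ell\ge1$ and a level-$\ell$ assignment. The differences $z_{r,\ell}-z_{r,\ell-1}$ are independent, centered and lie in $[-2,2]$. The $r$-th difference vanishes unless a pair from $E_r$ lies inside a block of level $\ell-1$. Each arm shares its block of that level with at most $(m-1)2^{1-\ell}$ others. Hence at most $n_\ell=Qm(m-1)2^{-\ell}$ differences can be nonzero.

By Hoeffding's inequality, their sum exceeds
$$x_\ell=\sqrt{8\ell mn_\ell}=2m\sqrt{Q(m-1)}\,\sqrt{\ell2^{1-\ell}}$$
with probability at most $e^{-\ell m}$. A union bound gives a total failure probability of at most $\sum_{\ell\ge1}(2/e)^{\ell m}\le2(2/e)^m$. Finally, the Cauchy–Schwarz inequality yields $\sum_{\ell\ge1}\sqrt{\ell2^{1-\ell}}\le(1-2^{-1/2})^{-3/2}<7$. ∎

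**Proof of Theorem 4.1.** Apply Lemma A.1 to $z_S(\pi)=\mathbf 1\{\pi(S)=f(S)\}-1/k$. We may take $Q=\binom{m-2}{k-2}$, so that $Q(m-1)=(k-1)D$. On the event of the lemma, averaging over the rankings of any realization and using (2) gives
$$\tfrac12\sum_S h(\mathbf P(\cdot|S))\le14m\sqrt{kD}.$$
Now divide by $N=mD/k$. The event has positive probability, which gives the bound on $h^*$. ∎

**Proof of Theorem 4.2.** Form $n=\lfloor m/2\rfloor$ disjoint couples $\{v_r^+,v_r^-\}$ of arms. For $K=\{r_1<\dots<r_k\}\subseteq[n]$, put $a=v_{r_1}^+$ and $b=v_{r_2}^+$. Let $\mathcal S_K$ consist of the $2^{k-2}$ sets that contain $a$, $b$ and one arm from each of the couples $r_3,\dots,r_k$. For $S\in\mathcal S_K$, let $\operatorname{sgn}(S)$ be the product of the signs of those $k-2$ arms. The families $\mathcal S_K$ are disjoint.

Draw independent uniform signs $\eta_K$. For $S\in\mathcal S_K$, set $f(S)=a$ if $\eta_K\operatorname{sgn}(S)=1$, and $f(S)=b$ otherwise. Define $f$ arbitrarily on the remaining sets, and put
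$$z_K(\pi)=\eta_K\sum_{S\in\mathcal S_K}\operatorname{sgn}(S)\big(\mathbf 1\{\pi(S)=a\}-\mathbf 1\{\pi(S)=b\}\big).$$
If $x$ is the higher of $a$ and $b$ in $\pi$, then the sum equals, up to sign,
$$\prod_{l=3}^k\big(\mathbf 1\{v^+_{r_l}\text{ is below }x\}-\mathbf 1\{v^-_{r_l}\text{ is below }x\}\big).$$
Thus $|z_K|\le1$, and $z_K$ depends only on comparisons between arms of different couples in $K$. Its average over all rankings is zero, by exchanging $a$ and $b$.

Lemma A.1 therefore applies with $Q=\binom{n-2}{k-2}\le\binom nk\,9k^2/m^2$. For some choice of signs, every realization of $f$ satisfies
$$h(\mathbf P)\,2^{k-2}\binom nk\le42k\sqrt{m\binom nk}.$$

A uniform $k$-set contains a whole couple or the uncoupled arm with probability at most $k^2/(2m)+k/m\le1/2$. Hence $2^k\binom nk\ge N/2$, and
$$h(\mathbf P)\le168\sqrt2\,k\,2^{-k/2}\sqrt{m/N}\le240k^{3/2}2^{-k/2}/\sqrt D.\qquad∎$$

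**Proof of Proposition 4.3.** Put $V=\sum_Sh_S^2$ and $Z_f(\pi)=\sum_Sh_S(\mathbf 1\{\pi(S)=f(S)\}-1/k)$. By (2), $\max_\pi Z_f(\pi)\ge V/2$ for every $f$. For uniformly random $f$, each $Z_f(\pi)$ is centered and sub-Gaussian with variance proxy $V/4$. Therefore
$$V/2\le\mathbb E\max_\pi Z_f(\pi)\le\sqrt{V\ln(m!)/2},$$
and so $V\le2m\ln m$. The quantity to be bounded equals $kV/m$. ∎

## B Proofs for Section 5

A *payoff* $c$ assigns to each set $S$ with $2\le|S|\le k$ a vector $c_S\in\mathbb R^S$ whose entries sum to zero. Its value on a ranking is
$$X_c(\pi)=\sum_Sc_S(\pi(S)).$$

The ranking-induced models form the convex hull of the models given by single rankings. By the separation theorem, $\mathbf P$ is ranking-induced if
$$\sum_S\langle c_S,\mathbf P(\cdot|S)-u_S\rangle\le\max_\pi X_c(\pi) \tag{3}$$
for every payoff supported on the sets where $\mathbf P$ is defined. Indeed, a separating functional still separates after a constant is added to each $c_S$, so it may be assumed to be a payoff.

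For $y\in\{0,1\}^m$ write $y^A=\prod_{l\in A}y_l$. For $i\ne j$ define
$$\omega_i(y)=\sum_{S\ni i}c_S(i)\,y^{S\setminus\{i\}},\qquad
\Omega_{ij}(y)=\sum_{S\ni i,j}\big(c_S(i)-c_S(j)\big)\,y^{S\setminus\{i,j\}}.$$
Then $\Omega_{ij}=\partial_j\omega_i-\partial_i\omega_j$. This polynomial has degree at most $k-2$ and involves neither $y_i$ nor $y_j$.

Let $\nu_t$ be the product Bernoulli$(t)$ distribution on $\{0,1\}^m$, with expectation $\mathbb E_t$ and $L^2$-norm $\|\cdot\|_t$. With $\chi_l=(y_l-t)/\sqrt{t(1-t)}$, the products $\chi_A=\prod_{l\in A}\chi_l$ form an orthonormal basis.

**Lemma B.1.** If $t\in[1/3,2/3]$ and $g$ has degree at most $n$, then $\mathbb E_t|g|\ge4^{-n}\|g\|_t$.

*Proof.* We have $|\mathbb E_t\chi_l^3|\le1/\sqrt2$ and $\mathbb E_t\chi_l^4\le3/2$. Hence, for real $u,v$,
$$\mathbb E_t(u+\chi_lv)^4\le u^4+6u^2v^2+2\sqrt2\,|u||v|^3+\tfrac32v^4\le(u^2+4v^2)^2.$$
Write $g=g_0+\chi_mg_1$, where $g_0$ and $g_1$ do not involve $y_m$. The triangle inequality in $L^2$ gives
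$$(\mathbb E_tg^4)^{1/2}\le(\mathbb E_tg_0^4)^{1/2}+4(\mathbb E_tg_1^4)^{1/2}.$$
By induction on $m$, we get $(\mathbb E_tg^4)^{1/2}\le\sum_A4^{|A|}(\mathbb E_t[g\chi_A])^2\le4^n\|g\|_t^2$. The claim follows from Hölder's inequality, $\|g\|_t^3\le\mathbb E_t|g|\cdot(\mathbb E_tg^4)^{1/2}$. ∎

The next lemma turns suitable changes of arrival rates into a random ranking.

**Lemma B.2.** For $i\in[m]$, let $\varphi_i(y,t)$ be piecewise continuous in $t$ and zero for $t\notin[1/3,2/3]$. Assume that $\varphi_i$ does not depend on $y_i$, that $|\varphi_i|\le1$, and that
$$\sum_i(y_i-t)\,\varphi_i(y,t)=0\qquad\text{for all }y,t. \tag{4}$$
Then there is a random ranking $\pi$ with
$$\mathbb EX_c(\pi)=\int_{1/3}^{2/3}\sum_i\mathbb E_t[\varphi_i\omega_i]\,dt.$$

*Proof.* Consider the Markov process on $\{0,1\}^m$, for $0\le t<1$, that starts at $0$ and in which a coordinate with $y_i=0$ jumps to $1$ at rate $(1+\varphi_i(y,t))/(1-t)$.

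We check that $\nu_t$ solves its forward equation. Under $\nu_t$, the flow into $y$ through a coordinate with $y_i=1$ is $\nu_t(y)(1+\varphi_i)/t$, because $\varphi_i$ does not depend on $y_i$. The flow out of $y$ through a coordinate with $y_i=0$ is $\nu_t(y)(1+\varphi_i)/(1-t)$. By (4), the net inflow is
$$\nu_t(y)\sum_i\frac{(y_i-t)(1+\varphi_i)}{t(1-t)}=\nu_t(y)\sum_i\frac{y_i-t}{t(1-t)}=\frac{d}{dt}\nu_t(y).$$
The forward equation is a finite linear system with locally bounded coefficients. By uniqueness, the state at time $t$ has law $\nu_t$. In particular, every coordinate jumps before time $1$ almost surely.

Rank the arms by their jump times, with later arms higher. If $i$ jumps from state $y$, then $i$ is the highest arm of exactly those sets $S\ni i$ for which $y^{S\setminus\{i\}}=1$. This jump contributes $\omega_i(y)$ to $X_c(\pi)$. Neither $\varphi_i$ nor $\omega_i$ involves $y_i$, so
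$$\mathbb EX_c(\pi)=\int_0^1\sum_i\mathbb E_t\Big[\frac{1-y_i}{1-t}(1+\varphi_i)\omega_i\Big]dt=\int_0^1\sum_i\mathbb E_t[(1+\varphi_i)\omega_i]\,dt.$$
Finally, $\sum_i\mathbb E_t\omega_i=\sum_St^{|S|-1}\sum_{i\in S}c_S(i)=0$. ∎

**Proposition B.3.** Let $w_{ij}=w_{ji}\ge0$ satisfy $\sum_{j\ne i}w_{ij}^2\le1$ for every $i$. Then every payoff satisfies
$$\max_\pi X_c(\pi)\ge\frac{4^{2-k}}{162\,k^{5/2}}\int_{1/3}^{2/3}\sum_{i<j}w_{ij}\|\Omega_{ij}\|_t\,dt.$$

*Proof.* For now, fix a partition $[m]=F\cup I\cup J$ and a time $t\in[1/3,2/3]$. Put $\lambda=\sqrt{2k}$. For $i\in I$ and $j\in J$, let
$$\bar\Omega_{ij}=\mathbb E_t[\Omega_{ij}\mid y_F],\qquad\sigma_{ij}=\operatorname{sign}\bar\Omega_{ij}.$$
By recursion on $i+j$, define
$$R_{ij}=\sum_{j'\in J,\ j'<j}b_{ij'}(y_{j'}-t),\qquad C_{ij}=\sum_{i'\in I,\ i'<i}b_{i'j}(y_{i'}-t),$$
$$b_{ij}=w_{ij}\,\sigma_{ij}\,\mathbf 1\{|R_{ij}|\le\lambda\text{ and }|C_{ij}|\le\lambda\}.$$
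With $\varepsilon=1/(3\sqrt k)$, set
$$\varphi_i=\varepsilon\sum_{j\in J}b_{ij}(y_j-t)\quad(i\in I),\qquad
\varphi_j=-\varepsilon\sum_{i\in I}b_{ij}(y_i-t)\quad(j\in J).$$
Set $\varphi_l=0$ for $l\in F$, and let all these functions vanish for $t\notin[1/3,2/3]$.

**Claim 1:** The functions $\varphi_l$ satisfy the assumptions of Lemma B.2.

*Proof of Claim 1.* By induction on $i+j$, each of $R_{ij}$, $C_{ij}$ and $b_{ij}$ depends on $y$ only through
$$y_F,\qquad(y_{i'})_{i'\in I,\ i'<i},\qquad(y_{j'})_{j'\in J,\ j'<j}. \tag{5}$$
In particular, $b_{ij}$ involves neither $y_i$ nor $y_j$, so no $\varphi_l$ involves $y_l$.

Each term $\varepsilon b_{ij}(y_i-t)(y_j-t)$ occurs in the sum in (4) once with each sign. Hence (4) holds.

Once a partial row or column sum exceeds $\lambda$ in absolute value, all later terms in that row or column vanish. Each term has absolute value at most $1$, so $|\varphi_l|\le\varepsilon(\lambda+1)\le1$.

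For fixed $y$, the recursion involves finitely many sign tests of polynomials in $t$. Thus all the functions are piecewise polynomial in $t$. ■

**Claim 2:** We have
$$\sum_l\mathbb E_t[\varphi_l\omega_l]=\varepsilon\,t(1-t)\sum_{i\in I,\ j\in J}\mathbb E_t[b_{ij}\Omega_{ij}].$$

*Proof of Claim 2.* Since $b_{ij}$ does not involve $y_j$, integrating over $y_j$ gives
$$\mathbb E_t[b_{ij}(y_j-t)\omega_i]=t(1-t)\,\mathbb E_t[b_{ij}\partial_j\omega_i].$$
In the same way, $\mathbb E_t[b_{ij}(y_i-t)\omega_j]=t(1-t)\,\mathbb E_t[b_{ij}\partial_i\omega_j]$. Subtract, and sum over $i$ and $j$. ■

**Claim 3:** For $i\in I$ and $j\in J$,
$$\mathbb E_t[b_{ij}\Omega_{ij}]\ge w_{ij}\big(4^{2-k}\|\bar\Omega_{ij}\|_t-2e^{-2k}\|\Omega_{ij}\|_t\big).$$

*Proof of Claim 3.* Condition on $y_F$ and $y_I$, and reveal the coordinates of $J$ in increasing order. By (5), the partial sums of row $i$ form a martingale. Given the past, its increment at $j'$ lies in an interval of length at most $w_{ij'}$. The Azuma–Hoeffding inequality yields $\nu_t(|R_{ij}|>\lambda)\le2e^{-2\lambda^2}$. The same argument applies to $C_{ij}$.

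The indicator in $b_{ij}$ therefore vanishes with probability at most $4e^{-4k}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_t[b_{ij}\Omega_{ij}]\ge w_{ij}\big(\mathbb E_t[\sigma_{ij}\Omega_{ij}]-2e^{-2k}\|\Omega_{ij}\|_t\big).$$
Now $\mathbb E_t[\sigma_{ij}\Omega_{ij}]=\mathbb E_t|\bar\Omega_{ij}|$, and Lemma B.1 applies with $n=k-2$. ■

We now choose the partition at random. Each arm goes independently to $I$, $J$ or $F$ with probabilities $1/(2k)$, $1/(2k)$ and $1-1/k$.

Condition on $i\in I$ and $j\in J$. The polynomial $\bar\Omega_{ij}$ retains exactly those terms $\chi_A$ of $\Omega_{ij}$ for which $A\subseteq F$. Each term is retained with probability at least $(1-1/k)^{k-2}\ge1/3$. So $\|\bar\Omega_{ij}\|_t^2$ has mean at least $\|\Omega_{ij}\|_t^2/3$. Since $\|\bar\Omega_{ij}\|_t\le\|\Omega_{ij}\|_t$, the mean of $\|\bar\Omega_{ij}\|_t$ is at least $\|\Omega_{ij}\|_t/3$.

As $2e^{-2k}\le4^{2-k}/6$, Claim 3 shows that the conditional mean of $\mathbb E_t[b_{ij}\Omega_{ij}]$ is at least $4^{2-k}w_{ij}\|\Omega_{ij}\|_t/6$. An unordered pair is split between $I$ and $J$ with probability $1/(2k^2)$, and $t(1-t)\ge2/9$. Averaging Lemma B.2 and Claim 2 over the partition gives
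$$\max_\pi X_c(\pi)\ge\frac1{3\sqrt k}\cdot\frac29\cdot\frac1{2k^2}\cdot\frac{4^{2-k}}6\int_{1/3}^{2/3}\sum_{i<j}w_{ij}\|\Omega_{ij}\|_t\,dt.\qquad∎$$

**Proof of Theorem 5.1.** Let $c$ be a payoff supported on $[m]_k$, and write $d_S=\mathbf P(\cdot|S)-u_S$. Put
$$\alpha_{ij}=\Big(\sum_{S\ni i,j}(c_S(i)-c_S(j))^2\Big)^{1/2},\qquad
\beta_{ij}=\Big(\sum_{S\ni i,j}(d_S(i)-d_S(j))^2\Big)^{1/2}.$$
For $u,v\in\mathbb R^k$ with zero sums, we have
$$\sum_{i<j}(u_i-u_j)(v_i-v_j)=k\langle u,v\rangle. \tag{6}$$
By (6) and (1), $\sum_{j\ne i}\beta_{ij}^2\le k\sum_{S\ni i}\|d_S\|_2^2\le k\rho_k^2$. Hence $w_{ij}=\beta_{ij}/(\sqrt k\rho_k)$ is admissible in Proposition B.3. By (6) and the Cauchy–Schwarz inequality,
$$\sum_S\langle c_S,d_S\rangle\le\frac1k\sum_{i<j}\alpha_{ij}\beta_{ij}=\frac{\rho_k}{\sqrt k}\sum_{i<j}w_{ij}\alpha_{ij}.$$

For $|A|=k-2$, the coefficient of $\chi_A$ in $\Omega_{ij}$ is $(t(1-t))^{(k-2)/2}$ times the coefficient of $y^A$. Thus $\|\Omega_{ij}\|_t\ge(\sqrt2/3)^{k-2}\alpha_{ij}$ for $t\in[1/3,2/3]$. Since $\sqrt2/12\ge1/9$, Proposition B.3 gives
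$$\max_\pi X_c(\pi)\ge\frac{9^{2-k}}{486k^{5/2}}\sum_{i<j}w_{ij}\alpha_{ij}=\frac{\rho_k}{\sqrt k}\sum_{i<j}w_{ij}\alpha_{ij}.$$
This proves (3). ∎

**Proof of Corollary 5.2.** The distribution on $S$ has gap $h_S$ and squared distance $h_S^2(1-1/k)$ from $u_S$. Hence Theorem 5.1 applies. For the remaining statements, take $h_S=\rho_k/\sqrt D$ and use Theorem 4.1. ∎

**Proof of Theorem 5.3.** Write $|g|_1$ for the sum of the absolute coefficients of $g$ in the monomials $y^A$. Since $c_S(i)=|S|^{-1}\sum_{j\in S}(c_S(i)-c_S(j))$, every payoff satisfies
$$\sum_S\|c_S\|_1\le\sum_{i<j}|\Omega_{ij}|_1.$$

For $t\in[1/3,2/3]$ we have $|\chi_A|_1\le4^{|A|}$. With $L=\sum_{r\le k-2}\binom{m-2}r$, the Cauchy–Schwarz inequality gives $|\Omega_{ij}|_1\le4^{k-2}\sqrt L\,\|\Omega_{ij}\|_t$. Proposition B.3 with $w_{ij}=(m-1)^{-1/2}$ now yields
$$\max_\pi X_c(\pi)\ge\frac{16^{2-k}}{486k^{5/2}\sqrt{(m-1)L}}\sum_S\|c_S\|_1.$$
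Moreover,
$$(m-1)L=\sum_{r=1}^{k-1}r\binom{m-1}r\le k\Big(\frac{2em}k\Big)^{k-1}.$$
So the factor in front of $\sum_S\|c_S\|_1$ is at least $(\kappa k/m)^{(k-1)/2}$ for a sufficiently small absolute $\kappa$. This proves (3). ∎

**Proof of Corollary 5.4.** Take a realization with gap $h=\rho_k/\sqrt D$, and draw $n=\lceil2h^{-2}\ln(kN)\rceil$ independent rankings from it. By Hoeffding's inequality, a given arm $j\in S\setminus\{f(S)\}$ wins $S$ at least as often as $f(S)$ with probability at most $e^{-nh^2/2}\le1/(kN)$. There are $(k-1)N$ pairs $(S,j)$, so some list of length $n$ realizes $f$.

Conversely, there are $k^N$ patterns and at most $(m!+1)^n$ lists of length at most $n$. Each list realizes at most one pattern. ∎

## C Proof of Theorem 6.1

**Part (i).** Take a realization with gap $\rho_k/\sqrt D$, and move arm $1$ to the top of the random ranking with probability $1/2$. Sets avoiding arm $1$ keep their distributions. In all other sets, arm $1$ now leads by at least $1/2$. The query bound follows from (F2).

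**Part (ii).** Choose $f$ uniformly among the patterns with GCW $1$, and let $m$ be large. With probability $1-o(1)$, the following two statements hold.

(a) In every realization, the average gap of the sets avoiding arm $1$ is at most $G=28k^{3/2}\binom{m-2}{k-1}^{-1/2}$. This is Theorem 4.1 for the arms $2,\dots,m$.

(b) Every arm $a\ne1$ equals $f(S)$ for at most $0.6D$ sets $S$. By Hoeffding's inequality, this fails with probability at most $me^{-0.02D}$.

Fix such an $f$ and any realization. Call a set *slow* if it avoids arm $1$ and has gap at most $20kG$. By (a) and Markov's inequality, a uniform $k$-set fails to be slow with probability at most $k/m+1/(20k)\le1/(10k)$.

**Claim 1:** A match on a slow set takes $\Omega_k(m^{k-1}\ln(m/\gamma))$ queries in expectation.

*Proof of Claim 1.* Let $\mathbf p$ be the distribution on the set, with largest entries $p_i>p_j$. For large $m$, its gap $g$ is at most $1/(2k)$, so $p_j\ge1/(2k)$. Let $\mathbf p'$ be obtained by exchanging these two entries. Then
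$$\mathrm{KL}(\mathbf p,\mathbf p')=g\ln(p_i/p_j)\le2kg^2.$$
By (F1), the match terminates almost surely and distinguishes $\mathbf p$ from $\mathbf p'$ with both error probabilities at most $\gamma'$. By [12, Lemma 1 and Eq. (3)], any such test has expected length at least $\ln(1/(2.4\gamma'))/\mathrm{KL}(\mathbf p,\mathbf p')$ under $\mathbf p$. Now use $g\le20kG$ and $\gamma'\le k\gamma/m$. ■

**Claim 2:** For $2\le s\le m/(20k^2)$, match $s+1$ is played on a slow set with probability at least $0.15$.

*Proof of Claim 2.* Let $B_s$ be the $k-1$ new arms in match $s$. At most $m/(20k)$ arms have been used earlier. Hence the arm carried into this match is arm $1$ with probability at most $1/40$.

Given the past, $B_s$ is uniform over at least $0.9D$ possibilities. By (b), a carried arm other than arm $1$ is the true mode with conditional probability at most $2/3$. The match errs with probability at most $\gamma'\le1/40$. Its declared winner therefore lies in $B_s$ with probability at least $1/3-1/20\ge1/4$.

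For each of the $k-1$ positions in $B_s$, the arm in that position forms a uniform $k$-set together with $B_{s+1}$. With probability at least $0.9$, all these sets are slow. Both events occur with probability at least $0.15$, and then match $s+1$ is played on a slow set. ■

Every match uses fresh samples. Summing the bound of Claim 1 over the $\Omega_k(m)$ matches covered by Claim 2 gives an expected total of $\Omega_k(m^k\ln(m/\gamma))$ queries. ∎
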